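\documentclass[onecolumn,amssymb,amsmath,prl]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Incommensurate synapses split the noise-induced Hopf transition\\ in rate equations of highly connected balanced networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the cortical model of Lee, Lopes, and Goltsev, strong shot noise removes network oscillations through a supercritical Hopf bifurcation. We determine how far this scenario extends. We consider the rate equations of a balanced network in which noise spikes and excitatory spikes have equal size, the connectivity $\widetilde c$ is large, and the two response times differ by a suitable multiple of $\widetilde c^{\,-1/2}$. We prove that the scenario holds for all large $\widetilde c$ if and only if the ratio $J$ of the inhibitory and excitatory efficacies is rational. For every irrational $J$, the largest number of stable rhythms that coexist near the Hopf point is unbounded in $\widetilde c$. It is at least $\widetilde c^{\,1/7-o(1)}$ for almost every $J$. For badly approximable $J$, upper and lower bounds match, and the number is of order $\widetilde c^{\,1/7}$.
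\end{abstract}

\maketitle

Populations of excitatory and inhibitory neurons pass between steady and oscillatory activity when their input is changed \cite{wc,brunel}. Lee, Lopes, and Goltsev studied such transitions in a cortical model driven by shot noise \cite{llg,llmg}. They found that, as the noise grows, a single stable limit cycle shrinks into a steady state, with amplitude $A\propto(n_{c3}-\langle n\rangle)^{1/2}$. They interpreted this as a second-order phase transition with order parameter $A$, and compared the network with a Morris-Lecar neuron. Their equations keep the exact Poisson statistics of spike counts. It is now known that such statistics matter. In sparse inhibitory networks of quadratic integrate-and-fire neurons, discrete inputs can make the Hopf bifurcation subcritical, so that a rhythm coexists with the steady state, whereas the diffusion approximation gives only supercritical bifurcations \cite{gdt,gadt}. One might expect discreteness to be harmless when each neuron receives very many spikes.

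In the present paper, we show that this expectation is wrong for the balanced cortical model. In Ref.~\cite{llg}, an inhibitory spike is exactly three times as strong as an excitatory one. We let this ratio $J$ be arbitrary and take the limit of large connectivity $\widetilde c$ described below. The Gaussian approximation is then the same for all $J$ and has a supercritical Hopf bifurcation. We prove that the exact rate equations follow it for all large $\widetilde c$ precisely when $J$ is rational. For a dense set of irrational $J$, we find the exact order, $\widetilde c^{\,1/7}$, of the number of rhythms that coexist near the transition.

The proof uses several earlier ideas. Sawtooth corrections to the central limit theorem go back to Esseen \cite{esseen}. Dolgopyat and Fernando showed that sums of $n$ variables with three generic atoms have an irregular correction of order $1/n$ \cite{df}, and Su obtained related sharp discrepancy bounds for irrational rotations \cite{su}. The equation $\ddot x+\mu\sin\dot x+x=0$ shows that oscillating damping can create many limit cycles \cite{hs,dh}. Ilyashenko and Panov bounded numbers of limit cycles by counting complex zeros of a return map \cite{ip}. We know of no earlier result that connects the number of network rhythms with the arithmetic of synaptic efficacies.

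\emph{Model.} The activities $\rho_e$ and $\rho_i$ of the two populations obey the rate equations \cite{llg}
\begin{equation}
\dot\rho_e=-\rho_e+\Psi,\qquad \dot\rho_i=\alpha(-\rho_i+\Psi),\qquad
\Psi=\Pr(V\ge\Omega),\qquad V=K+\xi-JL .
\label{rate}
\end{equation}
The spike counts $K$, $L$, and $\xi$ are independent. The counts $K$ and $L$ are Poisson with means $g_e\widetilde c\rho_e$ and $g_i\widetilde c\rho_i$. Here $g_e$ and $g_i=1-g_e$ are the fractions of excitatory and inhibitory neurons, and $\widetilde c$ is the mean degree times the probability that an active neuron spikes during the integration time. The shot noise has distribution $G(\xi)\propto\exp[-(\xi-\langle n\rangle)^2/2\sigma^2]$ on $\xi=0,1,\dots$. The parameter $\alpha$ is the ratio of the response times.

As in Ref.~\cite{llg}, noise spikes and excitatory spikes have unit size, the threshold $\Omega$ is a positive integer, and the network is balanced, $g_e=Jg_i$. We fix arbitrary $J>0$, $\sigma>0$, and $\Omega$. The values in Ref.~\cite{llg} are $J=3$, $\sigma^2=10$, and $\Omega=30$.

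\emph{Rate equations at large connectivity.} Let $\bar\xi$ be the mean of $\xi$. For $\langle n\rangle\ge0$, the centered moments of $\xi$ are bounded, and $d\bar\xi/d\langle n\rangle=\mathrm{Var}\,\xi/\sigma^2$ lies between two positive constants. We put
\begin{equation}
\epsilon=(g_i\widetilde c)^{-1/2},\qquad b=\sqrt{J+J^2},\qquad
\alpha=1-b\kappa\epsilon/J,\qquad \bar\xi=\Omega+bh/\epsilon .
\label{scaling}
\end{equation}
We keep $\kappa$ fixed and use $h>0$ as the noise intensity. In the variables $\rho=\rho_i$ and $v=(\rho_e-\rho_i)/(1-\alpha)$, Eqs.~(\ref{rate}) read, without approximation,
\begin{equation}
\dot\rho=\alpha(\Psi-\rho),\qquad \dot v=\Psi-\rho-v .
\label{system}
\end{equation}
As $\epsilon\to0$, we have $\alpha\to1$ and $\Psi\to\Psi_\infty=\Phi[(h+\kappa v)/\sqrt\rho\,]$, where $\Phi$ is the standard normal distribution function. The limit contains neither $J$, $\sigma$, nor $\Omega$.

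\emph{Steady state and Hopf point.} For $h\ge0$, the limiting system has one steady state, given by $v=0$, $\rho=\Phi(z)$, and $h=z\sqrt{\Phi(z)}$. Its Jacobian has determinant at least 1 and trace
\[
\frac{\Phi'(z)}{\sqrt{\Phi(z)}}\,[\kappa-\kappa_H(z)],\qquad
\kappa_H(z)=\frac{2\sqrt{\Phi(z)}}{\Phi'(z)}+\frac{z}{2\sqrt{\Phi(z)}} .
\]
We have $\kappa_H(0)=2\sqrt\pi$ and $\kappa_H'(0)>0$. At $h=0$ and $\kappa=2\sqrt\pi$, the variable $u=\rho-v-1/2$ satisfies $\dot u=v$ and $\dot v=-u+f$, where
\[
f=-2v(u+v)+3v(u+v)^2-\tfrac{8\pi}{3}v^3+\dots
\]
The first Lyapunov coefficient \cite{gh} is $[f_{vvv}+f_{uuv}+f_{uv}(f_{uu}+f_{vv})]/16=2-\pi<0$. By continuity, there is an absolute constant $\kappa_1>2\sqrt\pi$ with the following property. For $2\sqrt\pi<\kappa<\kappa_1$, the limiting system has a nondegenerate supercritical Hopf bifurcation at some $h_c>0$, with oscillations at $h<h_c$. This is the scenario of Ref.~\cite{llg}.

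\emph{Number of rhythms.} Fix $\kappa\in(2\sqrt\pi,\kappa_1)$. Choose a sufficiently small disk $U$ about the Hopf point in the $(\rho,v)$ plane, and then a sufficiently short interval $\mathcal H$ about $h_c$. Neither depends on $\widetilde c$. Let $\mathcal N(\widetilde c)$ be the supremum over $h\in\mathcal H$ of the number of periodic orbits of Eqs.~(\ref{system}) in $U$. Let $\mathcal N_s(\widetilde c)$ be the same quantity for attracting limit cycles.

For an integer $j$, let $\delta_j$ be $jJ$ minus the nearest integer. The number $J$ is \emph{badly approximable} if, for some $\Gamma$,
\begin{equation}
|j\delta_j|\ge1/\Gamma\qquad\text{for all } j\ne0 .
\label{ba}
\end{equation}
All quadratic irrationals have this property. It is \emph{of Roth type} if $\inf_{j\ge1}j^{1+\nu}|\delta_j|>0$ for every $\nu>0$. Almost every real number and every algebraic irrational is of Roth type \cite{schmidt}.

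\medskip
\noindent\textbf{Theorem.} Under the assumptions above, the following statements hold.
\begin{itemize}
\item[(i)] If $J$ is rational and $\widetilde c$ is large, then $\mathcal N=\mathcal N_s=1$. There is an $n_{c3}$ such that, for $h\in\mathcal H$, the cycle exists exactly when $\langle n\rangle<n_{c3}$. Its amplitude vanishes as $(n_{c3}-\langle n\rangle)^{1/2}$.
\item[(ii)] If $J$ is badly approximable, then for some $C$ and all large $\widetilde c$,
\[
C^{-1}\widetilde c^{\,1/7}\le\mathcal N_s\le\mathcal N\le C\,\widetilde c^{\,1/7}.
\]
\item[(iii)] If $J$ is of Roth type, then $\mathcal N_s\ge\widetilde c^{\,1/7-o(1)}$ as $\widetilde c\to\infty$.
\item[(iv)] If $J$ is any irrational number, then $\limsup_{\widetilde c\to\infty}\mathcal N_s=\infty$.
\end{itemize}

The plan of the proof of (ii) is as follows. We split $\Psi$ into a smooth part and a ripple of height $\epsilon^2$ and wavelength $\epsilon$ in $\rho$. During one oscillation of amplitude $A$, the ripple acts mainly at the two turning points and changes $A$ by about $\pm\epsilon^2(\epsilon/A)^{1/2}$. This exceeds the cubic damping $A^3$ up to $A\sim\epsilon^{5/7}$, a range that contains $\epsilon^{-2/7}$ wavelengths.

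Below, $\epsilon$ is small and $B$ is an arbitrary fixed number. The constants $C$, and those in $O(\cdot)$, may depend on $B$ and on the fixed parameters, but not on $\epsilon$ or $h\in\mathcal H$.

\emph{Smooth part of the response.} Put $E(\theta)=\epsilon^{-2}(e^{i\epsilon\theta}-1-i\epsilon\theta)$ and $\widetilde G(t)=\langle e^{it(\xi-\bar\xi)}\rangle$. The characteristic function of $\epsilon(K+\xi-\Omega)-J\rho/\epsilon$ is
\[
\chi(\theta)=\widetilde G(\epsilon\theta)\exp[ib(h+\kappa v)\theta+J\rho_eE(\theta)],
\]
and that of $\epsilon(V-\Omega)$ is $\chi(\theta)e^{\rho E(-J\theta)}$. We define
\begin{equation}
\Psi_0=\frac12+\frac1{2\pi i}\,\mathrm{p.v.}\!\int_{-\pi/\epsilon}^{\pi/\epsilon}\chi(\theta)e^{\rho E(-J\theta)}\,\frac{d\theta}{\theta}.
\label{psi0}
\end{equation}
For real $\theta$, we have $\mathrm{Re}\,E\le0$, $|E|\le\theta^2/2$, and $|E+\theta^2/2|\le\epsilon|\theta|^3$. For $|\epsilon\theta|\le\pi$, we also have $\mathrm{Re}\,E\le-2\theta^2/\pi^2$. Hence the numerator in Eq.~(\ref{psi0}) is $O(e^{-\theta^2/C})$ and equals $1+O(\theta)$, uniformly for $(\rho,v)$ in a fixed complex neighborhood $\mathcal U$ of the Hopf point. Dominated convergence gives $\Psi_0\to\Psi_\infty$ uniformly on $\mathcal U\times\mathcal H$. The derivatives with respect to $h$ converge as well, because
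\[
\partial_{\bar\xi}\widetilde G(t)=\mathrm{Cov}(\xi,e^{it(\xi-\bar\xi)})/\mathrm{Var}\,\xi-it\widetilde G(t)=O(t^2),
\]
so that $\partial_h\widetilde G(\epsilon\theta)=O(\epsilon\theta^2)$.

We call Eqs.~(\ref{system}) a \emph{smooth system} when $\Psi$ is replaced by a real function that is holomorphic in $\mathcal U$ and tends to $\Psi_\infty$ uniformly. Such a system has a steady state $(\rho_*,0)$ with eigenvalues $\beta\pm i\omega$. Choose linear coordinates $a\cos\phi=\rho-\rho_*$ and $a\sin\phi$ in which the linearization is $\dot a=\beta a$, $\dot\phi=\omega$. Then
\[
da/d\phi=F_0(a,\phi)=\beta a/\omega+F_{2}(\phi)a^2+\dots
\]
is holomorphic in $a$ in a fixed disk. Let $\Pi_0$ be the return map, $a(0)=A\mapsto a(2\pi)$. Since $F_2(\phi+\pi)=-F_2(\phi)$, the quadratic coefficient of $\Pi_0$ is $O(\beta)$. We can therefore write
\begin{equation}
\Pi_0(A)-A=A(1+kA)D_0,\qquad D_0=\lambda-\ell(A)A^2,\qquad \lambda=e^{2\pi\beta/\omega}-1,
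\label{d0}
\end{equation}
with bounded $k$ and bounded holomorphic $\ell$. The sign of the Lyapunov coefficient gives $\ell(0)\ge1/C$. Thus, for a small fixed $A_0$,
\begin{equation}
dD_0/dA\le-A/C\qquad(0\le A\le A_0).
\label{mono}
\end{equation}
We take $U$ inside $\{a\le A_0\}$. Since $\dot\phi>0$ there, periodic orbits in $U$ correspond to positive zeros of $D_0$. There is one such zero if $\lambda>0$ and none otherwise. We take $\mathcal H$ so short that the steady state and this orbit stay well inside $U$. For $\Psi_0$, the function $\lambda(h)$ has a zero that tends to $h_c$, and $-C\le d\lambda/dh\le-1/C$.

\emph{Commensurate synapses.} For an integer $m$, the indicator of $m\ge0$ is
\begin{equation}
\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{e^{it(m+1/2)}}{2i\sin(t/2)}\,dt .
\label{inv}
\end{equation}
Let $J=p/s$ in lowest terms, and apply this formula to $m=s(V-\Omega)$. It gives Eq.~(\ref{psi0}) for $\Psi$ itself, with the range $|\epsilon\theta|\le\pi s$ and with the denominator $\theta$ replaced by $(2s/\epsilon)\sin(\epsilon\theta/2s)e^{-i\epsilon\theta/2s}$. On $|t|\le\pi s$, the function $J(1-\cos t)+1-\cos Jt$ vanishes only at $t=0$, so it is at least $t^2/C$. The Gaussian bound on the numerator therefore holds on the whole range, after shrinking $\mathcal U$. Hence $\Psi$ and $\partial_h\Psi$ converge just as $\Psi_0$ and $\partial_h\Psi_0$ do. The exact equations are a smooth system, and Eqs.~(\ref{d0}) and (\ref{mono}) prove (i).

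\emph{Lattice correction.} From now on, $J$ is irrational and $R=\Psi-\Psi_0$. We introduce the sawtooth $\psi(y)=y-\lceil y\rceil+1/2$ and the Gaussian
\[
W_{\rho,v}(y)=\frac{1}{2\pi\rho\sqrt J}\exp\Big[-\frac{y^2}{2\rho}-\frac{(Jy-bh-b\kappa v)^2}{2J\rho}\Big].
\]

\noindent\textbf{Lemma 1.} Let $(\rho,v)\in\mathcal U$, $|\mathrm{Im}\,\rho|\le B\epsilon$, and $y_l=\epsilon l-\rho/\epsilon$. Then
\begin{equation}
R=\epsilon^2\sum_{l\in\mathbb Z}W_{\rho,v}(y_l)\,\psi(Jl)+O(\epsilon^2).
\label{R}
\end{equation}
If $J$ is badly approximable, the error is $O(\epsilon^{5/2})$.

\medskip
\noindent\emph{Proof.} Given $L=l$, apply Eq.~(\ref{inv}) to $m=K+\xi-\Omega-\lceil Jl\rceil$, for which $m+1/2=V-\Omega+\psi(Jl)$. Subtracting Eq.~(\ref{psi0}) gives
\[
R=\epsilon\sum_{l\ge0}P_l(\rho/\epsilon^2)\int_{-\pi/\epsilon}^{\pi/\epsilon}\chi(\theta)e^{-iJ\theta y_l}\psi_{\epsilon\theta}(Jl)\,\frac{d\theta}{2\pi},
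\qquad
\psi_t=\frac{e^{it\psi}}{2i\sin(t/2)}-\frac1{it},
\]
where $P_l(x)=x^le^{-x}/l!$. This identity extends analytically to complex $(\rho,v)$. The periodic function $\psi_t$ has zero mean, and the total variation of $\psi_t-\psi$ over a period is $O(t)$.

In our strip, $|P_l(\rho/\epsilon^2)|\le CP_l(|\rho|/\epsilon^2)$. Thus the terms with $|y_l|>\epsilon^{-1/4}$ contribute $O(\epsilon^3)$, both here and in Eq.~(\ref{R}). Now let $y=\epsilon l-\rho/\epsilon$ be complex, with $|y|\le2\epsilon^{-1/4}$ and $|\mathrm{Im}\,y|\le B+1$. Stirling's formula gives
\[
P_l(\rho/\epsilon^2)=\epsilon(2\pi\rho)^{-1/2}e^{-y^2/2\rho}\,[1+O(\epsilon+\epsilon|y|^3)].
\]
The integrand differs from $e^{i(bh+b\kappa v-Jy)\theta-J\rho\theta^2/2}\psi$ by a function of variation $O(\epsilon e^{-\theta^2/C})$. Hence the $l$th term differs from the $l$th term of Eq.~(\ref{R}) by $\epsilon^3Q(y_l,Jl)$. Here $Q(y,\cdot)$ is periodic, has zero mean and variation $O(e^{-|y|})$, and is holomorphic in $y$. By Cauchy's estimate, $\partial_yQ$ obeys the same bound at the points used. Summing absolute values gives the error $O(\epsilon^2)$.

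For the second claim, Dirichlet's theorem provides coprime $p,s$ with $s\le\epsilon^{-1/2}$ and $|sJ-p|\le\epsilon^{1/2}$. By Eq.~(\ref{ba}), $s\ge\epsilon^{-1/2}/\Gamma$. Modulo 1, any $s$ consecutive points $Jl$ lie within $1/s$ of distinct nodes of a grid with spacing $1/s$. The sum of a zero-mean function over these points is therefore at most $C$ times its variation (the Denjoy-Koksma argument). Split the sum into blocks of length $s$. Freezing $y$ in a block changes the sum of $Q$ by $O(s^2\epsilon e^{-|y|})=O(e^{-|y|})$. Each block thus contributes $O(\epsilon^3e^{-|y|})$, and the total is $O(\epsilon^2/s)=O(\epsilon^{5/2})$. $\square$

\emph{Size and spectrum of the ripple.} The Fourier coefficients of $\psi$ are $\hat\psi_0=0$ and $\hat\psi_j=i/2\pi j$. Take a smooth even function $\zeta$ supported in $[-1,1]$, with $\zeta(0)=1$, and put $\psi^S(y)=\sum_j\zeta(j/S)\hat\psi_je^{2\pi ijy}$ for $S\ge1$. Write $\|f\|=\sum_{m=0}^3\int|f^{(m)}|$. Suppose that $|\delta_j|\ge1/(CS)$ for $0<|j|\le2S$. Then
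\begin{equation}
\sum_l|f(l/S)|\,|(\psi-\psi^S)(Jl)|\le C\|f\|,\qquad
\Big|\sum_lf(l/S)e^{2\pi ijJl}\Big|\le\frac{C\|f\|S}{(1+S|\delta_j|)^3}.
\label{two}
\end{equation}
To see the first bound, note that $\psi^S$ is the convolution of $\psi$ with an even, rapidly decreasing kernel of unit mass and width $1/S$. Since $\psi$ is linear between integers, $|(\psi-\psi^S)(y)|\le C[1+S\,\mathrm{dist}(y,\mathbb Z)]^{-2}$. Any $\lceil S\rceil$ consecutive points $Jl$ are $1/(CS)$ apart modulo 1, so this function has a bounded sum over them. The maxima of $|f(l/S)|$ on such blocks sum to $O(\|f\|)$. The second bound follows by summing by parts three times.

\medskip
\noindent\textbf{Lemma 2.} Let $J$ be badly approximable and $S\ge1/\epsilon$. Let $s$ be an integer, possibly zero, with $|s|\le2/\epsilon$ and $|\delta_s|\le2\epsilon$. Then
\[
\Big|\sum_lf(l/S)\big[\psi(Jl)e^{-2\pi isJl}-\hat\psi_s\big]\Big|\le C\|f\| .
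\]

\noindent\emph{Proof.} By Eq.~(\ref{two}), we may replace $\psi$ by $\psi^S$. The harmonic $j=s$ leaves $[\zeta(s/S)-1]\hat\psi_s\sum_lf(l/S)=O(\|f\|)$. For $j\ne0,s$, we claim that $1/|j|\le C|\delta_{j-s}|$. If $|j|\ge|s|$, this is immediate from Eq.~(\ref{ba}). Otherwise $|\delta_{j-s}|\ge\epsilon/4\Gamma$, and
\[
1/|j|\le\Gamma|\delta_j|\le\Gamma(|\delta_{j-s}|+2\epsilon)\le C|\delta_{j-s}| .
\]
The numbers $u_j=S\delta_{j-s}$ with $|j|\le S$ are at least $1/2\Gamma$ apart. By Eq.~(\ref{two}), the remaining harmonics give at most $C\|f\|\sum_j|u_j|(1+|u_j|)^{-3}\le C\|f\|$. $\square$

\medskip
Given a real $\rho_*$, we define the ripple
\[
r(x)=\sum_lW_{\rho_*,0}(\epsilon l-\rho_*/\epsilon-x)\,\psi(Jl)=\sum_lw(\epsilon l-x_*-x)\,\psi(Jl).
\]
In the second form we have completed the square, so $w(y)=w_0e^{-(1+J)y^2/2\rho_*}$ with $1/C\le w_0\le C$. The value of the real shift $x_*$ will not matter.

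Let $J$ be badly approximable. Apply Lemma 2 with $s=0$ and $S=1/\epsilon$ to translates of $W_{\rho,v}$ and of $W_{\rho,v}-W_{\rho_*,0}$. It shows that the entire function $r$ is $O(1)$ in every horizontal strip. It also shows that, in the domain of Lemma 1,
\begin{equation}
R=\epsilon^2\Big[r\Big(\frac{\rho-\rho_*}{\epsilon}\Big)+O(\epsilon^{1/2}+|\rho-\rho_*|+|v|)\Big]=O(\epsilon^2).
\label{Rr}
\end{equation}

We next extract one harmonic of $r$. For $s$ as in Lemma 2, put $\eta_s=2\pi\delta_s/\epsilon$ and $r_s=\epsilon^{-1}\hat\psi_s\hat w(\eta_s)e^{i\eta_sx_*}$, where $\hat w(\eta)=\int w(y)e^{i\eta y}dy>0$. For every real interval $I$,
\begin{equation}
\Big|\int_I[r(x)e^{-i\eta_sx}-r_s]\,dx\Big|\le C\log(2+|I|).
\label{bohr}
\end{equation}
Indeed, with $w_s(y)=w(y)e^{i\eta_sy}$,
\[
r(x)e^{-i\eta_sx}=e^{i\eta_sx_*}\sum_lw_s(\epsilon l-x_*-x)\,\psi(Jl)e^{-2\pi isJl}.
\]
Replacing $\psi(Jl)e^{-2\pi isJl}$ by $\hat\psi_s$ gives a function with period $\epsilon$, size $O(1/\epsilon)$, and mean $r_s$. Its integral is $r_s|I|+O(1)$. In the remainder, integration over $I$ turns $w_s$ into the difference of two translates of $\Xi(y)=\int_{-\infty}^yw_s$. Take the least $m\ge0$ with $2^m\ge|I|$, and write
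\[
\Xi(y)=\Xi(2^{-m}y)+\sum_{0\le j<m}[\Xi(2^{-j}y)-\Xi(2^{-j-1}y)].
\]
The difference of the two translates becomes a sum of $2m+1$ functions $f(l/S)$, each with $\|f\|\le C$ and $S=2^j/\epsilon$ for some $j\le m$. Lemma 2 then proves Eq.~(\ref{bohr}).

Only the odd part $\widetilde r(x)=r(x)-r(-x)$ will affect the amplitude. Its harmonic at $\eta_s$ is
\[
r_s-r_{-s}=\frac{i\,\hat w(\eta_s)}{\pi s\epsilon}\cos(\eta_sx_*).
\]
By Dirichlet's theorem, choose $1\le s\le1/\epsilon$ with $|\delta_s|\le\epsilon$. Then $2\pi/\Gamma\le|\eta_s|\le2\pi$ and $\eta_{2s}=2\eta_s$. Since $\max(|\cos t|,|\cos2t|)\ge1/2$, one of the harmonics $s$ and $2s$ is bounded away from zero. Thus there are $\eta$ and $\widetilde r_\eta$ such that, on the real line,
\begin{equation}
\begin{gathered}
|r|+|r'|\le C,\qquad 1/C\le|\eta|\le4\pi,\qquad|\widetilde r_\eta|\ge1/C,\\
\Big|\int_Ir\,dx\Big|+\Big|\int_I(\widetilde re^{-i\eta x}-\widetilde r_\eta)\,dx\Big|\le C\log(2+|I|).
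\end{gathered}
\label{prop}
\end{equation}

\emph{Average over one oscillation.} The action of the ripple on an orbit of amplitude $\epsilon X$ is measured by
\[
M(X)=\int_0^{2\pi}r(X\cos\phi)\cos\phi\,d\phi=\int_{-\pi/2}^{\pi/2}\widetilde r(X\cos\phi)\cos\phi\,d\phi .
\]

\noindent\textbf{Lemma 3.} Let $r$ be any real function satisfying Eq.~(\ref{prop}). There are $m_0>0$ and $B_0\ge1$, depending only on $C$, such that $X^{1/2}M(X)$ takes a value above $m_0$ and a value below $-m_0$ in every subinterval of $[B_0,\infty)$ of length $B_0$.

\medskip
\noindent\emph{Proof.} Let $|\int_If|\le\log(2+|I|)$ for all $I$, and let $1\le Y\le\sqrt X$. Then
\begin{equation}
\Big|\int_{Y/\sqrt X}^{\pi/2}f(X\cos\phi)g(\phi)\,d\phi\Big|\le C\|g\|_{C^1}(XY)^{-1/2}.
\label{vdc}
\end{equation}
To see this, write $f(X\cos\phi)=\mathcal F'(\phi)/(X\sin\phi)$ with $\mathcal F(\phi)=\int_{X\cos\phi}^Xf$. On the range of integration, $|\mathcal F|\le C(X\phi^2)^{1/4}$, and integration by parts gives Eq.~(\ref{vdc}). On the remaining arc, put $\phi=t/\sqrt X$. We obtain
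\[
X^{1/2}M(X)=\int_{-Y}^Y\widetilde r(X-t^2/2)\,dt+O(Y^{-1/2}+Y^5/X).
\]
Take $B_0=Y^6$ and average over the given interval. By Eq.~(\ref{prop}), the mean of $X^{1/2}M$ is $O(Y^{-1/2})$. The mean of $X^{1/2}Me^{-i\eta X}$ is
\[
\widetilde r_\eta\int_{-Y}^Ye^{-i\eta t^2/2}dt+O(Y^{-1/2}),
\]
and this Fresnel integral has modulus $\sqrt{2\pi/|\eta|}+O(1/Y)$. For a large fixed $Y$, both the positive and the negative part of $X^{1/2}M$ therefore have mean at least $1/C$. $\square$

\medskip
We also need a bound for complex amplitudes. Let $J$ be badly approximable, $\mathrm{Re}\,X\ge-B$, $|\mathrm{Im}\,X|\le B$, and let $\Delta(\phi)$ be a complex function with $\|\Delta\|_{C^1}\le B$. Then
\begin{equation}
\Big|\int_0^{2\pi}r^{(j)}(X\cos\phi+\Delta)\,g\,d\phi\Big|\le\frac{C\|g\|_{C^1}}{(1+|X|)^{1/2}},\qquad j=0,1 .
\label{vdc2}
\end{equation}
This is trivial for $\mathrm{Re}\,X\le1$. Otherwise, move $i\,\mathrm{Im}X\cos\phi$ into $\Delta$ and expand in powers of $\Delta$. For any fixed $B'$ and all $m\ge1$, Cauchy's estimate shows that $r^{(m)}$ and its integrals over real intervals are $O(m!/B'^m)$. Apply Eq.~(\ref{vdc}) with $Y=1$ to each term on each quarter period, and use the trivial bound on the omitted arcs. The resulting series converges when $B'$ is large, which proves Eq.~(\ref{vdc2}).

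\emph{Return map.} Let $J$ be badly approximable. Equation~(\ref{Rr}) and Cauchy's estimate give $\nabla R=O(\epsilon)$. The exact equations thus have a single steady state $(\rho_*,0)$ in $U$. We compare them with the smooth system $\Psi_0+R(\rho_*,0)$, which has the same steady state. From now on, $F_0$, $\Pi_0$, $D_0$, and $\lambda$ refer to this system. Its $\lambda$ differs from that of $\Psi_0$ by $O(\epsilon^2)$.

The perturbation $\widetilde R=R-R(\rho_*,0)$ is $O(\epsilon\min(\epsilon,|a|))$. It adds the vector $(\alpha,\gamma)\widetilde R$ to the velocity of $(a\cos\phi,a\sin\phi)$, where $\gamma$ is a bounded constant. Thus $\dot\phi>0$ in $U$, and
\begin{equation}
\frac{da}{d\phi}=F_0(a,\phi)+\frac{\widetilde R}{\omega}\big[\alpha\cos\phi+\gamma\sin\phi+O(|a|+|\beta|+|\widetilde R/a|)\big].
\label{polar}
\end{equation}
The right side is holomorphic in $a$, also at $a=0$. Start from $A=\epsilon X$, where $-B\le\mathrm{Re}\,X\le2A_0/\epsilon$ and $|\mathrm{Im}\,X|\le B$. The smooth solution has imaginary part $O(\epsilon)$. By Gronwall's inequality, the exact solution differs from it by $O(\epsilon\min(\epsilon,|A|))$, so it remains in a strip covered by Lemma 1. The exact return map $\Pi$ is therefore holomorphic. The function $D=[\Pi(A)-A]/[A(1+kA)]$ satisfies
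\begin{equation}
|D-D_0|\le C\epsilon/(1+|X|).
\label{D1}
\end{equation}
Periodic orbits correspond to positive zeros of $D$. Since $\Pi$ is increasing, a zero at which $D$ changes sign from plus to minus is an attracting cycle.

Suppose, in addition, that $|X|\le B\epsilon^{-1/2}$ and $|\lambda|\le B\epsilon$. Then $\partial_aF_0$ and the error term in Eq.~(\ref{polar}) are $O(\epsilon^{1/2})$. Subtract the smooth equation, integrate, and use Eq.~(\ref{Rr}). The constant $R(\rho_*,0)$ drops out, and we find
\[
\Pi-\Pi_0=\frac{\epsilon^2}{\omega}\int_0^{2\pi}r(X\cos\phi+\Delta)(\alpha\cos\phi+\gamma\sin\phi)\,d\phi+O(\epsilon^{5/2}),
\]
where $\Delta=(a-A)\cos\phi/\epsilon$. By Eq.~(\ref{polar}), $\|\Delta\|_{C^1}\le C\epsilon(|X|+|X|^2)\le C$. We remove $\Delta$ by writing $r(x+\Delta)-r(x)=\Delta\int_0^1r'(x+t\Delta)dt$ and applying Eq.~(\ref{vdc2}). The term with $\sin\phi$ then vanishes by symmetry. This gives
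\begin{equation}
X(D-D_0)=\frac{\epsilon\alpha}{\omega}\Big[M(X)+O\Big(\frac{\epsilon|X|^2+\epsilon^{1/4}}{(1+|X|)^{1/2}}\Big)\Big].
\label{D2}
\end{equation}
In the same range, Eqs.~(\ref{vdc2}), (\ref{D1}), and (\ref{D2}) imply
\begin{equation}
|D-D_0|\le C\epsilon(1+|X|)^{-3/2}.
\label{D3}
\end{equation}

\emph{Coexisting rhythms.} Put $X_c=\epsilon^{-2/7}=(g_i\widetilde c)^{1/7}$. The inequality $|\lambda|\le\epsilon^{10/7}$ holds on an interval of $h$ of length at least $\epsilon^{10/7}/C$. Take any $h$ in this interval. For $0\le X\le X_c$, Eq.~(\ref{d0}) gives $|D_0|\le C\epsilon^{10/7}=C\epsilon X_c^{-3/2}$. By Lemma 3 and Eq.~(\ref{D2}), every subinterval of $[B_0,X_c]$ of length $B_0$ contains points where $D-D_0$ has either sign and modulus at least $\epsilon X^{-3/2}/C$. These values exceed $|D_0|$ when $X\le X_c/C'$, with $C'$ a large constant.

Hence, in every subinterval of $[B_0,X_c/C']$ of length $2B_0$, the analytic function $D$ changes sign from plus to minus. This proves the lower bound in (ii).

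\emph{Upper bound.} Now let $h\in\mathcal H$ be arbitrary. We first locate the zeros of $D$. Equations~(\ref{mono}) and (\ref{D1}) and Cauchy's estimate give
\[
dD/dX\le-\epsilon^2X/C+C\epsilon/X,
\]
which is negative for $X\ge C_1\epsilon^{-1/2}$. If $D$ has no zero below this value, there is at most one periodic orbit. If it has one, Eqs.~(\ref{d0}) and (\ref{D1}) force $\lambda=O(\epsilon)$, so Eqs.~(\ref{D2}) and (\ref{D3}) apply. The same argument, now with Eq.~(\ref{D3}), shows that $D$ decreases already for $X\ge C_2\epsilon^{-2/5}$. At most one zero lies in that range.

Let $X<X'$ be two zeros in $[X_c,C_2\epsilon^{-2/5}]$. Equations~(\ref{mono}) and (\ref{D3}) give $\epsilon^2X(X'-X)\le C\epsilon X^{-3/2}$, and so $X'-X\le CX_c$. Thus all zeros but one lie in two intervals of length $O(X_c)$.

It remains to bound the number of zeros within distance 1 of a given zero $X_1\le C_2\epsilon^{-2/5}$. On the complex disk $|z|\le14B_0$, consider
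\[
T(z)=\epsilon^{-1}(1+X_1)^{3/2}D\big|_{X=X_1+z},
\]
and define $T_0$ from $D_0$ in the same way. By Eq.~(\ref{D3}), $T-T_0=O(1)$. Since $T(0)=0$, we have $T_0(0)=O(1)$. Equation~(\ref{d0}) gives
\[
T_0'=O(\epsilon(1+X_1)^{5/2})=O(1),\qquad T_0''=O(\epsilon(1+X_1)^{3/2})=o(1).
\]
So $T$ is bounded on the disk, and $T_0$ is within $o(1)$ of an affine function.

Here $\epsilon X^2=o(1)$. By Lemma 3 and Eq.~(\ref{D2}), there are points $z_1<z_2<z_3$ in $[B_0,4B_0]$ at which $T-T_0$ has alternating signs and modulus at least $1/C$. An affine function cannot cancel all three values, so $|T(z_j)|\ge1/C$ for some $j$. Apply Jensen's formula on the disk of radius $10B_0$ about $z_j$. It shows that $T$ has $O(1)$ zeros within distance $5B_0$ of $z_j$, and in particular in $|z|\le1$. The total number of zeros is therefore $O(X_c)$. This completes the proof of (ii).

\emph{Typical ratios.} If $J$ is of Roth type, Eq.~(\ref{ba}) holds for $0<|j|\le\epsilon^{-3}$ with $\Gamma=\epsilon^{-o(1)}$. The proof of the lower bound needs no larger $j$, since it involves only $X\le X_c$, intervals with $|I|\le1/\epsilon$, and $S\le2\epsilon^{-2}$.

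We follow the dependence on $\Gamma$. The constants in Lemmas 1 and 2 were obtained by multiplying a fixed number of factors $O(\Gamma)$. Thus they are $O(\Gamma^C)$, and so are the constants in Eqs.~(\ref{Rr})--(\ref{prop}) and (\ref{vdc2}). The errors in Lemma 3 are negative powers of $Y$, so $Y$, $B_0$, and $1/m_0$ can be taken $O(\Gamma^C)$. Gronwall's inequality uses only the Lipschitz constant of $F_0$, which does not depend on $\Gamma$. For $X\le X_c$, we have $\|\Delta\|_{C^1}=O(\Gamma^C\epsilon^{3/7})\le1$, and the error in Eq.~(\ref{D2}) is $O(\Gamma^C\epsilon^{1/4}X^{-1/2})=o(m_0X^{-1/2})$. The argument for coexisting rhythms therefore gives $\mathcal N_s\ge X_c/(C\Gamma^C)$. This is (iii).

\emph{Other irrational ratios.} To prove (iv), we may assume that $J$ is not badly approximable. Then there is a sequence $s\to\infty$ such that $\vartheta=s|\delta_s|\to0$ and $\vartheta<j|\delta_j|$ for all $0<j<s$. The last condition implies that the integers $s$ and $sJ-\delta_s$ are coprime. Choose $\widetilde c$ so that $\epsilon=|\delta_s|$. Choose $h$ so that $\lambda=0$ for the smooth system $\Psi_0$, and let $(\rho_*,0)$ be its steady state.

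Let $0<|j|\le1/2\epsilon$. If $j=ms$, then $\delta_j=m\delta_s$. Otherwise $s\delta_j-j\delta_s$ is a nonzero integer, so $u_j=\delta_j/\epsilon$ satisfies $|u_j|\ge1/2\vartheta$. By the choice of $s$, it also satisfies $|u_j|\ge s/|j|$. In both cases $|\delta_j|\ge\epsilon$, so Eq.~(\ref{two}) holds with $S=1/4\epsilon$, and the $u_j$ with $|j|\le S$ are at least 1 apart.

Replacing $\psi$ by $\psi^S$ changes $r$ by $O(1)$. The harmonics not divisible by $s$ contribute $O(\vartheta^{-1}\sum u_j^{-2})=O(1)$. In $\vartheta r$, the harmonic $j=ms$ is $O(m^{-4})$ and is a Riemann sum with step $\epsilon$. Hence, uniformly in real $x$,
\[
\vartheta r(x)=r_\infty(x)+o(1),\qquad
r_\infty(x)=-\,\mathrm{sgn}(\delta_s)\sum_{m\ge1}\frac{\hat w(2\pi m)}{\pi m}\sin[2\pi m(x+x_*)].
\]
This periodic function satisfies Eq.~(\ref{prop}) with $\eta=2\pi$ or $\eta=4\pi$, and with constants independent of $s$. Let $M_\infty$ be the corresponding function $M$.

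Fix any $X_1$, and start an orbit at $A=\epsilon X$ with $1\le X\le X_1$. Within distance $O(\epsilon)$ of $(\rho_*,0)$, replacing $W_{\rho,v}$ by $W_{\rho_*,0}$ in Eq.~(\ref{R}) costs $O(\epsilon^2)$, so
\[
R=\epsilon^2r+O(\epsilon^2)=(\epsilon/s)[r_\infty+o(1)].
\]
Equation~(\ref{polar}) holds with $R$ in place of $\widetilde R$. Since $R/a=O(1/s)$, we have $a/\epsilon=X+o(1)$ during one turn. Moreover, $\Pi_0(A)-A=O(\epsilon^3)=o(\epsilon/s)$. It follows that
\[
\Pi(A)-A=\frac{\epsilon\alpha}{s\omega}\,[M_\infty(X)+o(1)].
\]
By Lemma 3, there are at least $X_1/2B_0-2$ attracting cycles when $s$ is large. Since $X_1$ is arbitrary, (iv) follows, and the theorem is proved.

\medskip
In conclusion, for the balanced cortical model in the scaling (\ref{scaling}), we proved that the supercritical Hopf scenario of Ref.~\cite{llg} holds at all large connectivities when the ratio of efficacies is rational, including the original value $J=3$. It does not extend to any open interval of ratios. For badly approximable $J$, of order $\widetilde c^{\,1/7}$ stable rhythms surround one steady state, and this order cannot be improved. The amplitude is then not a single-valued function of the noise intensity. The rhythms we constructed for such $J$ have amplitudes $O(\widetilde c^{\,-5/14})$, so they are invisible in the Gaussian limit. Our results are asymptotic and concern the rate equations. We have not estimated the connectivity at which the splitting begins, or the number of neurons needed to resolve it.

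\end{document}
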